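\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}

\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\signdim}{sign.dim}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[Signaling with the cross-polytope]{A short proof of the logarithmic bounds on the signaling dimension of the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The signaling dimension of a state space counts the classical symbols that a sender and a receiver with shared randomness need in order to reproduce all input-output correlations afforded by that state space.

Bencze and Frenkel proved that for the $d$-dimensional cross-polytope it lies between $\lceil\log_2(d+2)\rceil$ and $\max\{4,\lceil\log_2 d\rceil\}+2$. We give a short, self-contained proof. It keeps their constructions, but a single use of Chebyshev's sum inequality replaces the case analysis and the numerical estimates, and shows that $r$ symbols suffice whenever $d\le(1-2/r)2^{r-1}$. With an additional argument, we find that the lower bound is the exact value for all $d$ outside a set of density zero.
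\end{abstract}

\maketitle

\section{Preliminaries}

Our terminology follows \cite{A,BF,F}. Let $K$ be a convex body, whose points are called \emph{states}. The body of interest to us is the cross-polytope $\diamond_d$ $(d\ge1)$, the unit ball of the $\ell_1$ norm on $\R^d$. Its $2d$ vertices are the standard basis vectors and their negatives.

\begin{Def}
A \emph{measurement} on $K$ is a sequence $e_1,\dots,e_k$ of affine functions, called \emph{effects}, that are nonnegative on $K$ and add up to $1$. Together with states $v_1,\dots,v_l$, it determines the \emph{transition matrix} $(e_i(v_j))_{i,j}$.
\end{Def}

Such a matrix is \emph{stochastic}: its columns are probability vectors.

\begin{Def}\cite{A}
The \emph{signaling dimension} $\signdim K$ is the least $r$ for which all transition matrices of $K$ are convex combinations of transition matrices of a simplex with $r$ vertices.
\end{Def}

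\begin{Rem}\label{classical}(Cf.\ \cite{FW}.)
The transition matrices of this simplex are the products $DC$ of a $k\times r$ and an $r\times l$ stochastic matrix: a sender encodes the input as one of $r$ symbols using $C$, and a receiver decodes the symbol using $D$. A convex combination lets both parties consult a shared random variable.

Since $D$ is a convex combination of stochastic $0$-$1$ matrices, $DC$ is a convex combination of stochastic matrices with at most $r$ nonzero rows.
\end{Rem}

Let $\Omega$ be a finite set. We call the elements of $\Omega^r$ \emph{lists}, and say that a list \emph{meets} $S\subseteq\Omega$ if it has an entry in $S$. A \emph{rule} assigns to every list a probability distribution on its $r$ positions, and so selects a random entry. We need the following well-known form of the marriage theorem (see, e.g., \cite{Art}); its standard proof takes only a few lines.

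\begin{Pro}\label{select}
Let $\nu$ be a probability distribution on $\Omega$, and let $Z$ be a random list that meets each $S\subseteq\Omega$ with probability at least $\nu(S)$. Then some rule selects from $Z$ an entry with law $\nu$.
\end{Pro}

\begin{proof}
By compactness, there is a rule for which the law $\lambda$ of the selected entry minimizes $\sum_\omega(\lambda(\omega)-\nu(\omega))^2$. Put $S=\{\omega:\lambda(\omega)<\nu(\omega)\}$. If a list of positive probability meets $S$, then the rule surely selects from it an entry in $S$; otherwise, moving a little weight to such an entry would decrease the sum. Hence $\lambda(S)\ge\nu(S)$. This forces $S=\emptyset$, so $\lambda=\nu$.
\end{proof}

\section{Bounds for the cross-polytope}

The values of $\signdim\diamond_d$ for $d\le5$ were found in \cite{A,F,KD}, and Kai and Dall'Arno \cite{KD} asked how this quantity depends on $d$. A computer-assisted treatment of $d=6,7$ is reported in \cite[Section 10.11.1]{S}. Bencze and Frenkel \cite[Theorems 2.2 and 2.4]{BF} proved that
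\begin{equation}\label{main}
\lceil\log_2(d+2)\rceil\le\signdim\diamond_d\le\max\{4,\lceil\log_2d\rceil\}+2
\end{equation}
for all $d\ge1$. We prove \eqref{main} in Subsections~\ref{lowersec} and~\ref{uppersec}.

The argument for the lower bound is theirs. For the upper bound, the scheme of sharing a random list and applying a marriage theorem goes back to Frenkel and Weiner \cite{FW}. The particular list is taken from \cite{BF}, and so are, in a different form, the estimates \eqref{miss} and \eqref{side} below. The new step is Proposition~\ref{criterion}, which bounds the \emph{odds} that the list meets a given set. Both terms of the odds are compared with the same geometric sum, which then cancels. This replaces the two-sided estimate of the normalizing probability, the numerical inequality and the two separate convexity arguments for small and large sets in \cite{BF}. We also need no reduction to primitive measurements and no description of extremal effects.

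\subsection{Lower bound}\label{lowersec}
We write out the simplex code measurement of \cite{BF} explicitly.

\begin{Th}\label{lower}
For all $d\ge1$, we have $\signdim\diamond_d\ge\lceil\log_2(d+2)\rceil$.
\end{Th}

\begin{proof}
We must show that $\signdim\diamond_d>r$ for $r=\lfloor\log_2(d+1)\rfloor$. Index $2^r-1$ of the $d$ coordinates by the nonzero vectors $a\in\F_2^r$. The functions
\[
e_y(v)=2^{-r}\Bigl(1+\sum_{a\ne0}(-1)^{a\cdot y}v_a\Bigr)\qquad(y\in\F_2^r)
\]
are nonnegative on $\diamond_d$ and add up to $1$. Let $M$ be their transition matrix on the vertices of $\diamond_d$. Any $r$ points $y$ lie on an affine hyperplane $a\cdot y=b$, so their effects all vanish at the vertex with $v_a=-(-1)^b$. Thus any $r$ rows of $M$ have a common zero.

If $M$ is a convex combination of stochastic matrices with positive coefficients, then each of these vanishes wherever $M$ does. Having no zero column, it must have more than $r$ nonzero rows. Now apply Remark~\ref{classical}.
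\end{proof}

\subsection{Upper bound}\label{uppersec}
Fix a measurement $e_1,\dots,e_k$ on $\diamond_d$. An effect is a nonnegative multiple of $1+a\cdot v$ for some $a\in[-1,1]^d$, and $a$ is a convex combination of sign vectors. We can therefore write
\[
e_i(v)=\sum_{x\in\{-1,1\}^d}\mu(i,x)(1+x\cdot v)
\]
with nonnegative weights $\mu$ on $\Omega=\{1,\dots,k\}\times\{-1,1\}^d$. Call $i$ the \emph{label} of $(i,x)$. Each vertex $p$ of $\diamond_d$ defines a \emph{half} $H_p=\{(i,x):x\cdot p=1\}$ of $\Omega$, and the halves form $d$ complementary pairs. Evaluating $\sum_ie_i=1$ at $0$ and at $p$ gives $\mu(\Omega)=1$ and $\mu(H_p)=1/2$. So $e_i(p)$ is the probability of the label $i$ under $\mu(\,\cdot\mid H_p)$.

Draw a list $Z=(Z_1,\dots,Z_r)$ from the product measure $\mu^r$. Write $A_S$ for the event that $Z$ meets $S$, and $E$ for the event that $Z$ meets every half.

\begin{Pro}\label{criterion}
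Suppose that, for every measurement on $\diamond_d$,
\begin{equation}\label{crit}
\Prob(E\cap A_S)\ge\frac2r\,\Prob(A_S)\qquad\text{for all }S\subseteq\Omega.
\end{equation}
Then $\signdim\diamond_d\le r$.
\end{Pro}

\begin{proof}
Taking $S=\Omega$ shows that $\Prob(E)>0$. Now let $S$ be a subset of a half $H$, and put
\[
u=1-\mu(S),\qquad c=\frac2r\,(1+u+\dots+u^{r-1}).
\]
Summing over the position of the first entry in $S$, we get $\Prob(A_S)=\mu(S)(1+u+\dots+u^{r-1})$, so \eqref{crit} reads
\[
\Prob(E\cap A_S)\ge c\,\mu(S).
\]
On $E\setminus A_S$, the list meets $H$ but not $S$. Summing over the position $j$ of the first entry in $H$, we get
\begin{equation}\label{miss}
\Prob(E\setminus A_S)\le\mu(H\setminus S)\sum_{j=1}^r2^{1-j}u^{r-j}.
\end{equation}
The factors $2^{1-j}$ decrease with $j$ and have average less than $2/r$, while the factors $u^{r-j}$ are nondecreasing. By Chebyshev's sum inequality, the sum in \eqref{miss} is at most $c$. Therefore
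\[
\Prob(A_S\mid E)\ge\frac{c\,\mu(S)}{c\,\mu(S)+c\,\mu(H\setminus S)}=\mu(S\mid H).
\]
The inequality $\Prob(A_S\mid E)\ge\mu(S\mid H)$ follows for all $S\subseteq\Omega$ by passing to $S\cap H$.

Let the sender and the receiver share the list $Z$, conditioned on $E$. Given a state $v$, the sender privately draws a vertex $p$ of $\diamond_d$ with mean $v$, uses Proposition~\ref{select} to select an entry with law $\mu(\,\cdot\mid H_p)$, and transmits its position, which is one of $r$ symbols. The receiver outputs the label of that entry. The output is $i$ with probability $\mathbb E\,e_i(p)=e_i(v)$, as required.
\end{proof}

\begin{Th}\label{upper}
If the positive integers $d$ and $r$ satisfy $d\le(1-2/r)2^{r-1}$, then $\signdim\diamond_d\le r$. In particular, this is so when $r\ge4$ and $d\le2^{r-2}$.
\end{Th}

\begin{proof}
Fix $S\subseteq\Omega$ and a pair of complementary halves. Let $C$ be the event that one of these two halves contains the whole list, so that $\Prob(C)=2^{1-r}$. Conditioned on avoiding $S$, the entries are still independent and identically distributed, so $C$ then has probability $t^r+(1-t)^r\ge2^{1-r}$ for some $t\in[0,1]$. Hence
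\begin{equation}\label{side}
\Prob(C\cap A_S)\le2^{1-r}\,\Prob(A_S),
\end{equation}
which is also true if $\Prob(A_S)=1$. The complement of $E$ is the union of the $d$ events $C$, and $d\,2^{1-r}\le1-2/r$, so \eqref{crit} holds.
\end{proof}

Taking $r=\max\{4,\lceil\log_2d\rceil\}+2$ completes the proof of \eqref{main}.

\subsection{Sharpness of the lower bound}
This subsection is a supplement, not needed for \eqref{main}. Condition \eqref{crit} only asks that $E$ have conditional probability at least $2/r$, so any positive constant will do when $r$ is large. A randomized form of the usual greedy covering argument provides such a constant in almost the whole range left open by Theorem~\ref{lower}.

\begin{Th}\label{exact}
For every $0<\delta<1$ there is an $r_0$ such that $\signdim\diamond_d\le r$ for all integers $r\ge r_0$ and $1\le d\le(1-\delta)2^r$. Consequently,
\[
\signdim\diamond_d=\lceil\log_2(d+2)\rceil
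\]
for all $d$ outside a set of natural density zero.
\end{Th}

\begin{proof}
Choose a positive integer $m$ with $\delta\,2^{m+1}>1$, and put
\[
L=2^{m+1}-1,\qquad\gamma=1-(1-\delta)2^{m+1}/L>0,\qquad\eta=2^{-L-1}.
\]
These numbers depend only on $\delta$. Let $r\ge2m$ and $n=r-m$. We check \eqref{crit}, where we may assume that $\mu(S)>0$. Let $B\subseteq A_S$ be the event that $(Z_1,\dots,Z_n)$ meets $S$. Then $\Prob(B)\ge\mu(S)$ and $\Prob(B)\ge\Prob(A_S)/2$. For $j\ge n$, let $N_j$ be the number of halves containing all of $Z_1,\dots,Z_j$, and let $I_j$ be their intersection, with $I_j=\Omega$ if $N_j=0$. Thus $E$ is the event $N_r=0$.

By \eqref{side} for lists of length $n$, we have $\mathbb E(N_n\mid B)\le d\,2^{1-n}\le(1-\delta)2^{m+1}$. Markov's inequality gives $\Prob(N_n<L\mid B)\ge\gamma$. There are at most $(2d)^L\le2^{(r+1)L}$ families of fewer than $L$ halves. If the intersection of such a family has measure less than $\eta$, then the probability that $B$ occurs and $Z_1,\dots,Z_n$ all lie in this intersection is at most $n\mu(S)\eta^{n-1}$. So
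\begin{equation}\label{prefix}
\Prob\bigl(N_n<L,\ \mu(I_n)\ge\eta\bigm|B\bigr)\ge\gamma-2^{(r+1)L}n\eta^{n-1}\ge\gamma/2
\end{equation}
once $r$ is large in terms of $\delta$.

Now fix $Z_1,\dots,Z_j$, where $n\le j<r$ and $N_j>0$. The variable $N_{j+1}$ lies in $[0,N_j]$, has mean $N_j/2$, and equals $N_j$ with probability $\mu(I_j)$. Its expected deviations above and below the mean are equal, so $N_{j+1}<N_j/2$ with probability at least $\mu(I_j)\ge\mu(I_n)$. In that case $N_{j+1}+1\le(N_j+1)/2$. As $L/2^m<2$, at most $m$ such steps lead from $N_n<L$ to zero. Together with \eqref{prefix}, this yields
\[
\Prob(E\cap A_S)\ge\frac\gamma2\,\eta^m\,\Prob(B)\ge\frac\gamma4\,\eta^m\,\Prob(A_S).
\]
So \eqref{crit} holds when $r$ is large in terms of $\delta$, and Proposition~\ref{criterion} gives the first claim.

It follows that Theorem~\ref{lower} is sharp whenever $r\ge r_0$ and $2^{r-1}\le d\le(1-\delta)2^r$. Since $\delta$ is arbitrary, the number of exceptions in $[2^{r-1},2^r)$ is $o(2^r)$, which proves the second claim.
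\end{proof}

\section*{Acknowledgments and AI declaration}
This note was written by the AI system Claude. It builds on the constructions of \cite{BF}, whose authors credit their logarithmic upper bound and its proof to ChatGPT 6.1-Sol.

\end{document}
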